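\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Horizon of Four Is Necessary and Sufficient for Optimal-Rate Moving Horizon Training of Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving horizon estimation (MHE) has recently been proposed for training two-layer rectified linear unit (ReLU) networks with fixed output weights, with a local convergence guarantee of unspecified rate. In this paper, we ask how long the horizon must be for convergence to be fast when the inputs may be designed. The answer is four. For $m$ inputs and $n$ pairwise nonparallel hidden nodes, we construct $n\lceil m/2\rceil$ windows of four inputs such that every epoch at least halves the squared weight error, however ill-conditioned the weights are. No horizon improves the number of processed samples by more than a factor of three. For fixed $m$, the best design with horizon two or three needs $\Theta(n^2)$ steps in the worst case, and horizon one admits no bound. The separation persists for Gaussian weights. For fixed $m\geq3$, the optimal number of steps is $n^{1+6/m+o(1)}$ for horizon one and $n^{1+2/m+o(1)}$ for horizons two and three. Output feedback does not improve these exponents, and gradient descent with any batch size obeys the lower bound for horizon one.
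\end{abstract}

\section{Introduction}
The weights of a feedforward neural network (FNN) can be regarded as the constant state of a dynamical system, which turns training into state estimation. Yang, Lopez, and M\"uller \cite{yang} developed this view for two-layer ReLU networks with unit output weights. They gave a condition for local observability, designed persistently exciting (PE) inputs, and proposed an MHE scheme that fits one window of data at a time. Their error bound involves the spectral radius $\rho<1$ of a product of projections. It does not say how $\rho$ depends on the weights, the inputs, or the horizon, i.e., the number of samples in a window. Since the inputs are designed anyway, it is natural to ask for the shortest horizon at which some design makes the scheme fast.

Near the ideal weights, the scheme is a block Kaczmarz method \cite{elfving}. The classical rates for randomized methods of this type depend on a condition number \cite{strohmer,gower}, and blocks of two rows can help when the rows are coherent \cite{needell}. Derezi\'nski and Rebrova \cite{derezinski} quantified the gain from larger blocks for Gaussian and related sketches, which mix many samples. Mini-batch Gauss--Newton training was analyzed for overparameterized networks in \cite{cai}. These works take the data as given. For ReLU networks the condition number is large. If the hidden nodes are evenly spread at angular separation $\gamma$, the Gram matrices of their outputs and of their gradients have smallest eigenvalues of order $\gamma^3$ and $\gamma$, respectively \cite{liu}; see also \cite{karhadkar}. Such estimates concern a fixed input distribution and leave open what design can achieve.

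In this paper, we optimize over all inputs, all groupings into windows, and all orderings. We show that the dependence on the weights disappears at horizon two, that a third sample does not improve the order of growth in the width, and that a fourth gives the optimal order. Our windows use a fact familiar from model extraction: the change of the gradient across a kink isolates one hidden node \cite{milli,carlini}. This does not by itself give a rate, because an MHE step also disturbs nodes that were corrected earlier. Our lower bounds use close pairs of nodes of which each hyperplane separates only a few, a device from geometric discrepancy theory \cite{matousek}.

The contributions are: (i) a design with horizon four whose contraction per epoch is an absolute constant; (ii) matching worst-case bounds, for fixed input dimension, for the shorter horizons; (iii) the exact exponent for every horizon under random weights, with lower bounds that also cover output feedback and gradient descent (GD). Table~\ref{tab} collects the results. As in \cite{yang}, they concern the behavior within the locally observable neighborhood.

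\begin{table}[!t]
\caption{Steps needed by the best design to halve the squared error, for fixed $m\geq3$ and $n\to\infty$.}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Horizon & $1$ & $2$ or $3$ & fixed, $\geq4$\\
\midrule
Worst-case weights & unbounded & $\Theta(n^2)$ & $\Theta(n)$\\
Gaussian weights & $n^{1+6/m+o(1)}$ & $n^{1+2/m+o(1)}$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec-pre} formulates the problem. Section~\ref{sec-all} treats arbitrary weights, Section~\ref{sec-rand} treats random weights, and Section~\ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $e_j$ for standard basis vectors, $x(j)$ for the entries of $x$, and $\mathcal R(H)$ for the row space of $H$. Let $\sigma(a)=\max(a,0)$, and let $\chi(a)$ be $1$ for $a>0$ and $0$ otherwise, applied entrywise. The uniform probability measure on the unit sphere of $\R^m$ is $\mu$. A vector $\delta\in\R^n\otimes\R^m$ has blocks $\delta_1,\ldots,\delta_n\in\R^m$. Positive constants $c,C$ may change from line to line. They are absolute in Section~\ref{sec-all} and may depend on $m$ in Section~\ref{sec-rand}.

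\subsection{Two-layer FNNs and MHE-based training}
Let $m,n\geq2$, and let $w$ stack the columns of $W=[w_1,\ldots,w_n]\in\R^{m\times n}$. The network is
\begin{align*}
h(w,u)=\sum_{j=1}^n\sigma(w_j^\top u).
\end{align*}
We call $W$ \emph{simple} if any two columns are linearly independent, and we put $\theta_j=w_j/\norm{w_j}$. An input $u$ is \emph{admissible} if $W^\top u$ has no zero entry. Its \emph{pattern} is $\chi(W^\top u)$, and the gradient of $h$ with respect to $w$ is
\begin{align*}
\phi(u)=\chi(W^\top u)\otimes u .
\end{align*}
A \emph{window} $B$ of horizon $\ell$ is a list of at most $\ell$ admissible inputs. Its Jacobian $H_B$ has the rows $\phi(u)^\top$, $u\in B$, and $P_B$ is the orthogonal projection onto its observable subspace $\mathcal R(H_B)$.

For a finite set of admissible inputs, the locally observable neighborhood $\mathbb W_0$ of \cite{yang} is the open convex set of states that give all $w_j^\top u$ the same signs as $w$ does. At time $t$, the MHE scheme of \cite{yang} takes a window $B_t$ with measured outputs $\tilde y_u$ and obtains $\hat w_t$ by solving
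\begin{subequations}\label{mhe}
\begin{align}
\min_{\bar w\in\mathbb W_0}\quad&\sum_{u\in B_t}(h(\bar w,u)-\tilde y_u)^2\\
\text{s.t.}\quad&(I-P_{B_t})(\bar w-\hat w_{t-1})=0 .
\end{align}
\end{subequations}
Let $\varepsilon_t$ collect the errors $\tilde y_u-h(w,u)$, and let $\delta^t=\hat w_t-w$. On $\mathbb W_0$ we have $h(\bar w,u)=\phi(u)^\top\bar w$. Hence the unique solution of \eqref{mhe} is given by
\begin{align}\label{rec}
\delta^t=(I-P_{B_t})\delta^{t-1}+H_{B_t}^\dagger\varepsilon_t
\end{align}
whenever this formula yields a state in $\mathbb W_0$. Without noise, $\norm{\delta^t}$ does not increase. Thus \eqref{rec} is exact for all $t$ if $\mathbb W_0$ contains the closed ball of radius $\norm{\delta^0}$ about $w$.

\subsection{Halving time}
\begin{definition}
The \emph{halving time} $\tau_\ell(W)$ is the least $k$ for which there are windows $B_1,\ldots,B_k$ of horizon $\ell$ such that $Q=(I-P_{B_k})\cdots(I-P_{B_1})$ satisfies $\norm{Q}^2\leq1/2$.
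\end{definition}

Clearly $\tau_{\ell+1}\leq\tau_\ell$. If $\norm Q<1$, the subspaces $\mathcal R(H_{B_t})$ span $\R^{mn}$. The inputs are then PE, and
\begin{align}\label{trivial}
\tau_\ell(W)\geq mn/\ell .
\end{align}
All other lower bounds will come from the following lemma.

\begin{lemma}\label{lem-slow}
Let $\delta^t=(I-A_t)\delta^{t-1}$ with symmetric matrices $0\preceq A_t\preceq I$. If $\norm{\delta^0}=1$ and $\norm{\delta^k}^2\leq1/2$, then $\sum_{t=1}^k(\delta^0)^\top A_t\delta^0\geq1/12$.
\end{lemma}
\begin{proof}
Since $A_t\preceq2A_t-A_t^2$, we have $(\delta^{t-1})^\top A_t\delta^{t-1}\leq\norm{\delta^{t-1}}^2-\norm{\delta^t}^2$. These terms sum to at most $1$. By the Cauchy--Schwarz inequality,
\begin{align*}
1-2^{-1/2}&\leq(\delta^0)^\top(\delta^0-\delta^k)=\sum_t(\delta^0)^\top A_t\delta^{t-1}\\
&\leq\Big(\sum_t(\delta^0)^\top A_t\delta^0\Big)^{1/2}.
\end{align*}
Finally, $(1-2^{-1/2})^2>1/12$.
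\end{proof}

\section{Horizon analysis for arbitrary weights}\label{sec-all}
In this section, we first design inputs for horizons four and two, and then bound what any design can do with horizon at most three. The following example shows that the horizon matters.

\textit{Example 1}: Let $w_{1},w_2=(\cos\gamma,\pm\sin\gamma,0,\ldots,0)^\top$ with small $\gamma>0$, let the other columns be arbitrary, and let $\delta=(e_1-e_2)\otimes e_1/\sqrt2$. Then $\phi(u)^\top\delta=0$ unless $u$ activates exactly one of the first two nodes. In that case $\abs{u(1)}\leq\norm u\sin\gamma$ and $\norm{\phi(u)}\geq\norm u$. Lemma~\ref{lem-slow} gives $\tau_1(W)\geq1/(6\sin^2\gamma)$. In contrast, if $m=n=2$, two independent inputs that activate only node $j$ have observable subspace $e_j\otimes\R^2$. Two windows of horizon two then remove every error.

\subsection{Horizons four and two}
\subsubsection{Input design}
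Let $W$ be simple. Choose an orthonormal basis $b_1,\ldots,b_m$ of $\R^m$, put $b_{m+1}=b_1$, and consider the $\lceil m/2\rceil$ planes $\mathrm{span}(b_{2i-1},b_{2i})$. For almost every basis, the projections of any two columns of $W$ onto each plane are linearly independent. We fix such a basis.

Each plane $E$ is cut into $2n$ open sectors by the $n$ distinct lines $E\cap w_j^\perp$. Take $n+1$ consecutive sectors and two linearly independent inputs in each. After the nodes are renumbered, the patterns $p_0,\ldots,p_n\in\{0,1\}^n$ of these sectors satisfy
\begin{align}\label{chain}
p_j-p_{j-1}=\pm e_j,\qquad j=1,\ldots,n .
\end{align}
In particular, a simple $W$ meets the rank condition of \cite[Th.~1]{yang}. The \emph{four-sweep} of $E$ consists of $n$ windows, the $j$th containing the inputs of sectors $j-1$ and $j$. The \emph{two-sweep} consists of $n+1$ windows, one for each sector, in order.

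\subsubsection{Convergence analysis}
The rate is a consequence of \eqref{chain} alone.

\begin{lemma}\label{lem-chain}
Let $p_0,\ldots,p_n\in\{0,1\}^n$ satisfy \eqref{chain}. Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projections onto $\mathrm{span}(p_{j-1},p_j)$ and $\mathrm{span}(p_j)$. Then
\begin{align}
\norm{(I-\Pi_n)\cdots(I-\Pi_1)}^2&\leq1/2,\label{four}\\
\norm{(I-\Pi'_n)\cdots(I-\Pi'_0)}^2&\leq1-1/(4n).\label{two}
\end{align}
\end{lemma}
\begin{proof}
Both products annihilate $p_0$, so it suffices to apply them to a vector $x^0\perp p_0$. In either case, let $x^1,\ldots,x^n$ be the iterates after the factors with indices $1,\ldots,n$, and put $\Delta_j=x^{j-1}-x^j$. Then $x^j\perp p_j$ for all $j$, and
\begin{align*}
s^2\coloneqq\sum_{j=1}^n\norm{\Delta_j}^2=\norm{x^0}^2-\norm{x^n}^2 .
\end{align*}

For \eqref{four} we show $\norm{x^0}^2\leq2s^2$. Here $x^j\perp p_{j-1}$ as well. Hence $x^j(j)=0$, and $\Delta_j$ is a vector of $\mathrm{span}(p_{j-1},p_j)$ orthogonal to $p_{j-1}$. Let $A$ be the support of $p_0$.

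If $j\notin A$, the patterns $p_0,\ldots,p_{j-1}$ vanish at $j$. Thus entry $j$ is unchanged before step $j$, and $\Delta_j=x^0(j)e_j$. Therefore
\begin{align}\label{on}
\sum_{j\notin A}x^0(j)^2=\sum_{j\notin A}\norm{\Delta_j}^2 .
\end{align}

If $j\in A$, then $p_{j-1}=p_j+e_j$. The support of $p_j$ consists of the $r_j$ indices $i>j$ in $A$ and the $o_j$ indices $i<j$ outside $A$. With $a_j=r_j+o_j$, orthogonality to $p_{j-1}$ gives
\begin{align*}
\Delta_j=c_j(a_je_j-p_j),\qquad\norm{\Delta_j}^2=c_j^2a_j(a_j+1)
\end{align*}
for some $c_j\in\R$. The patterns $p_j,\ldots,p_n$ vanish at $j$, so $x^n(j)=0$. Consequently, the restriction of $x^0=x^n+\sum_j\Delta_j$ to $A$ equals
\begin{align*}
\sum_{j\in A}c_jz_j+\sum_{j\in A}c_jo_je_j,\qquad z_j=r_je_j-\sum_{i\in A,\,i>j}e_i .
\end{align*}
The $z_j$ are Helmert contrasts. They are mutually orthogonal because, for $j<j'$, $z_j$ is constant on the support of $z_{j'}$, whose entries sum to zero. Since $\norm{z_j}^2=r_j(r_j+1)$,
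\begin{align*}
\sum_{j\in A}x^0(j)^2\leq2\sum_{j\in A}c_j^2\big(r_j(r_j+1)+o_j^2\big)\leq2\sum_{j\in A}\norm{\Delta_j}^2 .
\end{align*}
Adding \eqref{on} proves \eqref{four}.

For \eqref{two}, we use \eqref{chain} and $x^{j-1}\perp p_{j-1}$ to obtain $\abs{x^{j-1}(j)}=\abs{p_j^\top x^{j-1}}\leq\sqrt n\norm{\Delta_j}$. As $x^0(j)=x^{j-1}(j)+\sum_{i<j}\Delta_i(j)$, it follows that $\norm{x^0}\leq\sqrt n\,s+\sum_i\norm{\Delta_i}\leq2\sqrt n\,s$.
\end{proof}

\begin{theorem}\label{th-design}
Let $W$ be simple. One four-sweep of each plane gives $\norm Q^2\leq1/2$, and so do $3n$ two-sweeps of each plane. Hence
\begin{align*}
\tau_4(W)\leq n\lceil m/2\rceil,\qquad\tau_2(W)\leq3n(n+1)\lceil m/2\rceil .
\end{align*}
\end{theorem}
\begin{proof}
The gradients at the two inputs of sector $j$ of $E$ span $p_j\otimes E$. The projections of the windows are therefore $\Pi_j\otimes P_E$ and $\Pi_j'\otimes P_E$, where $P_E$ projects onto $E$. Write $\delta=\sum_{i=1}^mx_i\otimes b_i$, so that $\norm\delta^2=\sum_i\norm{x_i}^2$. A sweep of $E$ applies the corresponding product of Lemma~\ref{lem-chain} to the two vectors $x_i$ with $b_i\in E$ and leaves the others unchanged. Every $b_i$ belongs to one of the planes, and $(1-1/(4n))^{3n}<1/2$.
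\end{proof}

The four-sweeps process at most $2(m+1)n$ samples, whereas every horizon needs at least $mn$ by \eqref{trivial}. For periodic use, we obtain an explicit version of the bound in \cite[Th.~6]{yang}.

\begin{corollary}
Design the $k=n\lceil m/2\rceil$ windows for a simple initial estimate $\hat w_0$, let $\mathbb W_0$ be its locally observable neighborhood, and use the windows periodically. Suppose that $\norm{H_{B_t}^\dagger\varepsilon_t}\leq\nu$ for all $t$, and that $\mathbb W_0$ contains the closed ball of radius $\norm{\hat w_0-w}+5k\nu$ about $w$. Then \eqref{mhe} satisfies
\begin{align*}
\norm{\hat w_t-w}\leq2^{-\lfloor t/k\rfloor/2}\norm{\hat w_0-w}+5k\nu .
\end{align*}
\end{corollary}
\begin{proof}
The Jacobians at $\hat w_0$ and $w$ coincide. When \eqref{rec} is unrolled, the noise of the current epoch contributes at most $k\nu$, and that of the completed epochs at most $k\nu\sum_{i\geq0}2^{-i/2}\leq4k\nu$. Thus \eqref{rec} obeys the bound. It therefore stays in $\mathbb W_0$ and agrees with \eqref{mhe}.
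\end{proof}

The rate does not depend on the weights, but the size of $\mathbb W_0$ and the noise gains $\norm{H_{B_t}^\dagger}$ do.

\begin{remark}
Theorem~\ref{th-design} also holds with bias weights, with $m+1$ in place of $m$, if the augmented weight matrix is simple and all $w_j\neq0$. The positive multiples of the vectors $(u,1)$ fill an open half-space. In a generic plane, this half-space meets $n+1$ consecutive sectors, and positive scaling of the inputs does not change $P_B$.
\end{remark}

\subsection{Horizons at most three}
\subsubsection{What three inputs can observe}
A window of the four-sweep observes $e_j\otimes E$ exactly. We now show that, if the nodes are well distributed, three inputs barely observe $e_j\otimes\theta_j$, which corresponds to the length of $w_j$. Define the discrepancy
\begin{align*}
D=\sup_{\mathcal C}\Big|\tfrac1n\#\{j:\theta_j\in\mathcal C\}-\mu(\mathcal C)\Big|,
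\end{align*}
where $\mathcal C$ ranges over intersections of at most three open half-spaces through the origin. This class has VC dimension $O(m)$. For independent uniform $\theta_j$, the uniform law of large numbers \cite[Sec.~8.3]{vershynin} therefore gives
\begin{align}\label{vc}
\E D\leq C\sqrt{m/n}.
\end{align}

\begin{lemma}\label{lem-radial}
Let $D\leq1/16$, let $B$ have horizon three, and let $g\in\mathcal R(H_B)$ be a unit vector. Then, for every $j$,
\begin{align*}
\abs{\theta_j^\top g_j}\leq R\coloneqq32(n^{-1/2}+D).
\end{align*}
\end{lemma}
\begin{proof}
Let $B=(u_1,u_2,u_3)$, with repetitions if necessary. Choose $v_i=\pm u_i/\norm{u_i}$ with $v_i^\top\theta_j>0$. For $S\subseteq\{1,2,3\}$, let $\mathcal C_S$ be the cell of points $z$ with $v_i^\top z<0$ for $i\in S$ and $v_i^\top z>0$ for $i\notin S$. Every $\theta_l$ lies in a cell, and $\theta_j\in\mathcal C_\emptyset$. Since $g$ is a linear combination of the $\phi(u_i)$, there are $c_1,c_2,c_3$ such that
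\begin{align*}
g_l=g^S\coloneqq g_j-\sum_{i\in S}c_iv_i\qquad\text{if }\theta_l\in\mathcal C_S .
\end{align*}
Some $\mathcal C_S$ has measure at least $1/8$, and so does its antipode $\mathcal C_{S^c}$. We may thus assume $\abs S\leq1$. Each of the two cells contains at least $n/16$ nodes, so $\norm{g^S},\norm{g^{S^c}}\leq\beta\coloneqq4/\sqrt n$. If $S=\emptyset$, we are done.

Otherwise let $S=\{1\}$. Take a plane $E$ containing $v_2,v_3$, and write $v_1=a+b$ with $a\in E$ and $b\perp E$. Projecting $g^{S^c}-g^S$ onto $E^\perp$ gives $\abs{c_1}\norm b\leq2\beta$. With $s=\max(a^\top\theta_j,0)\leq1$, we have $0<v_1^\top\theta_j\leq s+\norm b$. From $g_j=g^S+c_1v_1$ we obtain
\begin{align}\label{rad}
\abs{\theta_j^\top g_j}\leq3\beta+s\abs{c_1}\leq4\beta+s\norm{g_j}.
\end{align}

We claim that $\mu(\mathcal C_\emptyset)\geq s/16$. Assume $s>0$. The unit vectors $x\in E$ with $v_2^\top x>0$ and $v_3^\top x>0$ form an arc of length at least $2\pi\mu(\mathcal C_S)\geq\pi/4$. This arc contains the normalized projection $x_0$ of $\theta_j$, and $a^\top x_0\geq s$. Its points at arc distance less than $s$ from $x_0$ satisfy $a^\top x>0$. They form a subarc of length at least $\min(s,\pi/4)\geq\pi s/4$. A standard Gaussian vector $z$ lies in $\mathcal C_\emptyset$ if its projection onto $E$ points into this subarc and $b^\top z\geq0$. These events are independent and have probabilities at least $s/8$ and $1/2$, which proves the claim.

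If $\mathcal C_\emptyset$ contains $n_0\geq1$ nodes, then $s\leq16(n_0/n+D)$ and $\norm{g_j}\leq n_0^{-1/2}$. Hence $s\norm{g_j}\leq16(n^{-1/2}+D)$, and \eqref{rad} completes the proof.
\end{proof}

\subsubsection{Errors that decay slowly}
We place opposite errors on two nearby nodes.

\begin{definition}
An $(M,\gamma,L)$-\emph{pairing} consists of $M$ disjoint pairs of nodes $(i_r,j_r)$ with $\norm{\theta_{i_r}-\theta_{j_r}}\leq\gamma$ such that, for each unit vector $z$ and each $t\geq\gamma$, at most $Lt/\gamma$ indices $r$ satisfy $\abs{z^\top\theta_{i_r}}\leq t$.
\end{definition}

\begin{lemma}\label{lem-pair}
Suppose that $D\leq1/16$ and that an $(M,\gamma,L)$-pairing exists. Put $\Lambda_1=2L\gamma^2/n$ and $\Lambda_3=22LR^2$. For $\ell\in\{1,3\}$ there are orthonormal vectors $q_1,\ldots,q_M$ such that
\begin{align}\label{frame}
\sum_{r=1}^M(q_r^\top g)^2\leq\Lambda_\ell
\end{align}
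for every window $B$ of horizon $\ell$ and every unit $g\in\mathcal R(H_B)$. Moreover, $\tau_\ell(W)\geq M/(12\ell\Lambda_\ell)$.
\end{lemma}
\begin{proof}
Normalize the inputs to unit length. An input $u$ \emph{splits} a pair if it activates exactly one of its nodes. Then $\abs{u^\top\theta_{i_r}}\leq\gamma$, so $u$ splits at most $L$ pairs.

For $\ell=1$, take $q_r=(e_{i_r}-e_{j_r})\otimes\theta_{i_r}/\sqrt2$. The number $(q_r^\top\phi(u))^2$ is at most $\gamma^2/2$ for a split pair and zero otherwise. Since $D\leq1/16$ implies $\norm{\phi(u)}^2\geq n/4$, we obtain \eqref{frame}.

For $\ell=3$, take $q_r=(e_{i_r}\otimes\theta_{i_r}-e_{j_r}\otimes\theta_{j_r})/\sqrt2$. By Lemma~\ref{lem-radial}, every term in \eqref{frame} is at most $2R^2$, so the split pairs contribute at most $6LR^2$. Each remaining pair lies in one of the eight cells cut out by the three inputs. On such a cell the blocks of $g$ have a common value $x$, which we may assume to be nonzero. A pair in this cell satisfies
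\begin{align*}
\abs{x^\top\theta_{i_r}}\leq R,\qquad(q_r^\top g)^2\leq\gamma^2\norm x^2/2 .
\end{align*}
If $\gamma\norm x\geq R$, the cell has at most $L$ pairs and contributes at most $2LR^2$. Otherwise it has at most $LR/(\gamma\norm x)$ pairs and contributes at most $LR^2/2$. The total is at most $(6+16)LR^2$.

Summing \eqref{frame} over an orthonormal basis of $\mathcal R(H_B)$ gives $\sum_r\norm{P_Bq_r}^2\leq\ell\Lambda_\ell$. If $k$ windows achieve $\norm Q^2\leq1/2$, Lemma~\ref{lem-slow} applied to each $q_r$ yields $M/12\leq k\ell\Lambda_\ell$.
\end{proof}

\begin{theorem}\label{th-worst}
With suprema over all simple $W\in\R^{m\times n}$, we have $\sup\tau_1=\infty$ and, for $n\geq Cm$,
\begin{align*}
cn^2/m^2\leq\sup\tau_3\leq\sup\tau_2\leq3n(n+1)\lceil m/2\rceil .
\end{align*}
\end{theorem}
\begin{proof}
In view of Example~1 and Theorem~\ref{th-design}, only the lower bound on $\tau_3$ remains. Let $M=\lfloor n/2\rfloor$. By \eqref{vc}, there are $M$ unit vectors with discrepancy at most $C\sqrt{m/n}$, any $m$ of which are linearly independent. By compactness, there is $t_0>0$ such that no slab $\{\theta:\abs{z^\top\theta}\leq t_0\}$ with $\norm z=1$ contains $m$ of them.

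Pair each vector with its image under one rotation $O$ with $\norm{O-I}\leq\gamma\coloneqq t_0/M$, and add another vector if $n$ is odd. Generic choices give a simple $W$. Discrepancy is invariant under rotations, so $D\leq C\sqrt{m/n}\leq1/16$. The pairs form an $(M,\gamma,m)$-pairing: a slab of half-width $t\leq t_0$ contains fewer than $m$ of the original vectors, and $t/\gamma\geq M$ for $t>t_0$. Lemma~\ref{lem-pair} applies with $R^2\leq Cm/n$.
\end{proof}

\section{Horizon analysis for random weights}\label{sec-rand}
The weights in Theorem~\ref{th-worst} are nearly degenerate. In this section, we fix $m$, let $n\to\infty$, and show that horizon four is also needed for typical weights. We first develop designs for the short horizons and then prove that their exponents are optimal.

\subsection{Randomized input design}
We say that a quadratic form $\mathcal Q$ has \emph{$\ell$-cost} at most $\kappa$ if $\mathcal Q(\delta)\leq\int\norm{P_B\delta}^2\,\mathrm d\lambda(B)$ for all $\delta$, for some measure $\lambda$ of mass at most $\kappa$ on windows of horizon $\ell$. Cost bounds add under nonnegative linear combinations. If $\norm\delta^2$ has $\ell$-cost at most $\kappa$, then
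\begin{align}\label{costtau}
\tau_\ell(W)\leq\lceil\kappa\ln(2mn)\rceil .
\end{align}
This is the standard randomized Kaczmarz argument \cite{strohmer,gower}: for $k$ independent windows drawn from the normalized $\lambda$, the Frobenius norm satisfies $\E\norm Q_F^2\leq mn(1-1/\kappa)^k$.

Define
\begin{align*}
F_\delta(u)=\sum_j\chi(\theta_j^\top u)\delta_j,\qquad f_\delta(u)=u^\top F_\delta(u)=\phi(u)^\top\delta .
\end{align*}
For any random admissible $u$, the form $\E f_\delta(u)^2$ has $1$-cost at most $n\E\norm u^2$, because $\norm{\phi(u)}^2\leq n\norm u^2$. The form $\E\norm{F_\delta(u)}^2$ has $2$-cost at most $mn$. Indeed, if $u$ has pattern $p$, the $i$th entry of $F_\delta(u)$ is $(p\otimes e_i)^\top\delta$, and $p\otimes e_i$ lies in the observable subspace of $(u,u+\epsilon e_i)$ for small $\epsilon>0$.

Let $\gamma_j=\min_{i\neq j}\sin\angle(\theta_i,\theta_j)$. Nodes with large $\gamma_j$ are excited jointly by Gaussian inputs. The next lemma is a variant of the known separation estimates \cite{liu,karhadkar}, proved by the usual Hermite expansion (cf.\ \cite{oymak}).

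\begin{lemma}\label{lem-iso}
Let $n$ be large, $1/n\leq\gamma\leq1$, $K=\gamma^{-2}\ln^2n$, and $\mathcal I=\{j:\gamma_j\geq\gamma\}$. For $u\sim\mathcal N(0,I)$ and all $\delta$, the number $X=\sum_{j\in\mathcal I}\norm{\delta_j}^2-\norm\delta^2/4$ satisfies
\begin{align*}
X\leq CK^{3/2}\,\E f_\delta(u)^2,\qquad X\leq CK^{1/2}\,\E\norm{F_\delta(u)}^2 .
\end{align*}
\end{lemma}
\begin{proof}
Let $\psi_d$ be the orthonormal Hermite polynomials. For even $d\geq4$, the coefficient $s_d$ of $\psi_d$ in $\sigma$ satisfies $s_d^2=((d-3)!!)^2/(2\pi d!)\geq cd^{-5/2}$. The coefficient of $\psi_{d-1}$ in $\chi=\sigma'$ is $\sqrt d\,s_d$. We identify Hermite components of degree $d$ isometrically with symmetric tensors through $\psi_d(\theta^\top u)\mapsto\theta^{\otimes d}$ for unit $\theta$.

The component of degree $d$ of $\sigma(v^\top u)$ is $s_d\norm v^{1-d}v^{\otimes d}$. Write $\delta_j=c_j\theta_j+v_j$ with $v_j\perp\theta_j$. Differentiating in $L^2$ at $v=\theta_j$ in the direction $\delta_j$ shows that the component of $f_\delta$ is $s_d\sum_jT_j$, where
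\begin{align*}
T_j=c_j\theta_j^{\otimes d}+\sum_{a=1}^d\theta_j^{\otimes(a-1)}\otimes v_j\otimes\theta_j^{\otimes(d-a)} .
\end{align*}
We have $\norm{T_j}^2=c_j^2+d\norm{v_j}^2\geq\norm{\delta_j}^2$ and
\begin{align*}
\abs{\langle T_i,T_j\rangle}\leq(d+1)^2\abs{\theta_i^\top\theta_j}^{d-2}\norm{\delta_i}\norm{\delta_j}.
\end{align*}
If $i\neq j$ and one of them lies in $\mathcal I$, then $\abs{\theta_i^\top\theta_j}\leq e^{-\gamma^2/2}$. For $K\leq d\leq2K$ and large $n$, the last bound is then at most $\norm{\delta_i}\norm{\delta_j}/(4n)$. Expanding the square and dropping $\norm{\sum_{j\notin\mathcal I}T_j}^2$ gives $\norm{\sum_jT_j}^2\geq X$. The first claim follows from Bessel's inequality, summed over the even $d\in[K,2K]$.

The component of degree $d-1$ of $F_\delta$ is $\sqrt d\,s_d\sum_j\theta_j^{\otimes(d-1)}\otimes\delta_j$. Its summands obey the same norm and inner product bounds as the $T_j$, which gives the second claim.
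\end{proof}

The remaining nodes are excited one at a time. With horizon one, the difficulty is to cancel the contributions of all other nodes. We do so by averaging along hyperplanes and taking a difference of high order.

\begin{lemma}\label{lem-crowd}
Let $W$ be simple. The form $\norm{\delta_j}^2$ has $2$-cost at most $4mn$. If $\eta>0$ is fixed, $n$ is large, and $\gamma_j\geq n^{-3}$, then the form $\norm{\delta_j}^2-\norm\delta^2/(4n)$ has $1$-cost at most $C_\eta n^{1+2\eta}\gamma_j^{-2}$.
\end{lemma}
\begin{proof}
Choose an orthonormal basis of $\theta_j^\perp$ none of whose vectors is orthogonal to another $\theta_i$. For a basis vector $b$ and small $\epsilon>0$, the inputs $u^\pm=b\pm\epsilon\theta_j$ are admissible, and their patterns differ only at $j$. Thus $\delta_j=F_\delta(u^+)-F_\delta(u^-)$, which proves the first claim. Moreover, $\phi(u^+)-\phi(u^-)\to e_j\otimes b$ as $\epsilon\to0$. For small $\epsilon$ this gives
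\begin{align}\label{tang}
(b^\top\delta_j)^2\leq3f_\delta(u^+)^2+3f_\delta(u^-)^2+\frac{\norm\delta^2}{8mn}.
\end{align}

It remains to bound $\theta_j^\top\delta_j$. Let $z$ be standard Gaussian on $\theta_j^\perp$, and put $\Psi(s)=\E f_\delta(s\theta_j+z)$. Node $j$ contributes $(\theta_j^\top\delta_j)\sigma(s)$ to $\Psi$. For $i\neq j$, write $\theta_i=a\theta_j+a'\omega$ with a unit vector $\omega\perp\theta_j$ and $a'\geq\gamma_j$. With $\Phi$ the standard normal distribution function, node $i$ contributes
\begin{align*}
(\theta_j^\top\delta_i)\,s\,\Phi(as/a')+(\omega^\top\delta_i)\,\Phi'(as/a').
\end{align*}
On $[-1,1]$, the $r$th derivative of this function is bounded by $C_r\gamma_j^{-r}\norm{\delta_i}$.

Fix an integer $r\geq1+5/\eta$, and let $t=\gamma_jn^{-\eta}$. Take the $r$th finite difference of $\Psi$ at the points $x_l=(l-r+\frac12)t$, $l=0,\ldots,r$, which lie in $[-1,1]$ for large $n$. Only $x_r=t/2$ is positive, so node $j$ contributes $t\theta_j^\top\delta_j/2$. The other nodes contribute at most $C_rn^{1/2-\eta r}\norm\delta$ in total. Since $1/t\leq n^{3+\eta}$,
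\begin{align*}
\abs{\theta_j^\top\delta_j}\leq\frac2t\sum_{l=0}^r\binom rl\abs{\Psi(x_l)}+C_rn^{-3/2}\norm\delta .
\end{align*}
By Jensen's inequality, for large $n$,
\begin{align*}
(\theta_j^\top\delta_j)^2\leq\frac{C_\eta}{t^2}\sum_{l=0}^r\E f_\delta(x_l\theta_j+z)^2+\frac{\norm\delta^2}{8n}.
\end{align*}
The inputs $x_l\theta_j+z$ are almost surely admissible and have mean square norm at most $m$. Adding \eqref{tang} for all $b$ completes the proof.
\end{proof}

\subsection{Optimal exponents}
Below, \emph{with high probability} (w.h.p.) means with probability tending to one as $n\to\infty$.

\begin{theorem}\label{th-rand}
Fix $m\geq2$ and $\ell\geq1$, and let $W$ have independent standard Gaussian entries. Then $\ln\tau_\ell(W)/\ln n\to\alpha_\ell$ in probability, where $\alpha_\ell=1$ for $\ell\geq4$ and
\begin{align*}
\alpha_1=\begin{cases}5,&m=2,\\1+6/m,&m\geq3,\end{cases}\qquad\alpha_2=\alpha_3=1+2/m .
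\end{align*}
\end{theorem}
\begin{proof}
The matrix $W$ is almost surely simple, so the case $\ell\geq4$ follows from \eqref{trivial} and Theorem~\ref{th-design}. Put $\gamma=n^{-2/m}$. Then $n^2\gamma^{m-1}=1/\gamma$ and $n\gamma^{m-1}\leq1$.

\emph{Lower bounds.} Fix $Z\geq c\gamma^{1-m}$ disjoint caps of Euclidean radius $\gamma/2$ on the sphere. Each has measure of order $\gamma^{m-1}$, hence of order $1/Z$. Call a cap \emph{full} if it contains at least two $\theta_j$. This has probability of order $(n\gamma^{m-1})^2$, i.e., of order $1/(Z\gamma)$. The indicators of these events are nondecreasing functions of distinct occupancy numbers. They are therefore negatively associated, and Chernoff bounds apply to their sums \cite{dubhashi}. In particular, there are $M\geq c/\gamma$ full caps w.h.p. Select one pair from each.

For an integer $i\geq1$, a central slab of half-width $3i\gamma$ meets at most $CZi\gamma$ caps, by comparison of measures. The expected number of full ones is at most $Ci$. For large $C'$, the probability of more than $C'i\ln n$ full ones is at most $2^{-C'\ln n}$. Take a union bound over $i\leq1/\gamma$ and over normals in a $\gamma$-net of the sphere. A central slab of half-width $t\in[\gamma,1]$ is contained, on the sphere, in one of these slabs with $i=\lfloor t/\gamma\rfloor$. Hence the pairs form an $(M,\gamma,C'\ln n)$-pairing w.h.p.

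By \eqref{vc}, $D\leq\sqrt{(\ln n)/n}$ w.h.p. Lemma~\ref{lem-pair} now gives
\begin{align*}
\tau_1\geq cn\gamma^{-3}/\ln n,\qquad\tau_2\geq\tau_3\geq cn\gamma^{-1}/\ln^2n .
\end{align*}
For $m=2$, the birthday bound shows that w.h.p.\ two of the $\theta_j$ are within distance $n^{-2}\ln n$. They form a pairing with $M=L=1$, so $\tau_1\geq cn^5/\ln^2n$.

\emph{Upper bounds.} Let $s_{ij}=\sin\angle(\theta_i,\theta_j)$, so that $\Pr(s_{ij}<x)\leq Cx^{m-1}$ for $i\neq j$. W.h.p., all $s_{ij}$ exceed $\gamma_0=n^{-2/(m-1)}/\ln n\geq n^{-3}$. Add the form $X$ of Lemma~\ref{lem-iso} to the forms of Lemma~\ref{lem-crowd} for all $j\notin\mathcal I$. The sum is at least $\norm\delta^2/2$. By \eqref{costtau}, for each $\eta>0$ and large $n$,
\begin{align*}
\tau_1&\leq n^{1+3\eta}\Big(\gamma^{-3}+\sum_{j\notin\mathcal I}\gamma_j^{-2}\Big),\\
\tau_2&\leq n^{1+\eta}\big(\gamma^{-1}+\#\{j\notin\mathcal I\}\big).
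\end{align*}
We have $\E\#\{j\notin\mathcal I\}\leq Cn^2\gamma^{m-1}=C/\gamma$. Furthermore, $\sum_{j\notin\mathcal I}\gamma_j^{-2}$ is at most the sum of $s_{ij}^{-2}$ over all $i\neq j$ with $\gamma_0\leq s_{ij}<\gamma$. Splitting this range dyadically bounds the expectation of that sum by
\begin{align*}
Cn^2\max(\gamma^{m-3},\gamma_0^{m-3})\ln n .
\end{align*}
This equals $C\gamma^{-3}\ln n$ for $m\geq3$ and $Cn^4\ln^2n$ for $m=2$. Since $\eta$ is arbitrary, Markov's inequality gives the matching upper bounds.
\end{proof}

\begin{remark}
The scale $\gamma=n^{-2/m}$ is larger than the smallest angle between nodes, which is of order $n^{-2/(m-1)}$. A design can afford dedicated inputs for the few closest pairs. Their number matches the reciprocal of the probability that a Gaussian input splits a pair when $n^2\gamma^{m-1}=1/\gamma$.
\end{remark}

\subsection{Output feedback and gradient descent}
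The halving time requires one sequence of windows to work for all initial errors. A design that uses measured outputs could adapt to the actual error. The next theorem shows that, for the local error recursion, even full knowledge of this error does not improve the exponents. It also covers mini-batch GD, whose noise-free error recursion within $\mathbb W_0$ is
\begin{align}\label{gd}
\delta^t=(I-\beta_tH_{B_t}^\top H_{B_t})\delta^{t-1}.
\end{align}

\begin{theorem}\label{th-fb}
In the setting of Theorem~\ref{th-rand}, fix $\ell\leq3$ and $\eta>0$. W.h.p.\ there is a unit vector $\delta^0$ from which the noise-free recursion \eqref{rec} needs at least $n^{\alpha_\ell-\eta}$ steps to reach $\norm{\delta^t}^2\leq1/2$, for every sequence of windows of horizon $\ell$. The bound $n^{\alpha_1-\eta}$ also holds for \eqref{gd}, for all windows of any size and all step sizes $0\leq\beta_t\leq\norm{H_{B_t}}^{-2}$.
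\end{theorem}
\begin{proof}
It suffices to treat $\ell\in\{1,3\}$. Use the pairings from the proof of Theorem~\ref{th-rand}, for which $M/\Lambda_\ell\geq n^{\alpha_\ell-\eta/2}$ when $n$ is large. Let $G=[q_1,\ldots,q_M]$ be given by Lemma~\ref{lem-pair}.

The $n$ hyperplanes $w_j^\perp$ produce at most $2n^{m-1}$ patterns. Hence each $\mathcal R(H_B)$ lies in one of at most $8n^{3m}$ subspaces $V=\mathrm{span}(p,p',p'')\otimes\R^m$, each of dimension at most $3m$. Let $\xi$ be standard Gaussian in $\R^M$. By a union bound, w.h.p.\ its projection onto every $G^\top V$ has squared norm at most $C\ln n$. By the Paley--Zygmund inequality, $\norm\xi^2\geq M/4$ with probability at least $3/16$. Fix $\xi$ with both properties and set $\delta^0=G\xi/\norm\xi$. For a unit $g\in\mathcal R(H_B)$, \eqref{frame} gives $(g^\top G\xi)^2\leq C\Lambda_\ell\ln n$. Therefore
\begin{align*}
\norm{P_B\delta^0}^2\leq\Lambda\coloneqq C\Lambda_\ell(\ln n)/M
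\end{align*}
for all $B$ of horizon $\ell$, and Lemma~\ref{lem-slow} proves the first claim.

For GD, take the vector $\delta^0$ for $\ell=1$. Any window $B$ satisfies $\norm{H_B\delta^0}^2\leq\Lambda n\sum_{u\in B}\norm u^2$. Every input activates at least $n/4$ nodes, so, with $\mathbf 1$ the all-ones vector,
\begin{align*}
m\norm{H_B}^2\geq\frac1n\sum_{i=1}^m\norm{H_B(\mathbf 1\otimes e_i)}^2\geq\frac n{16}\sum_{u\in B}\norm u^2 .
\end{align*}
Thus $A_t=\beta_tH_{B_t}^\top H_{B_t}$ satisfies $(\delta^0)^\top A_t\delta^0\leq16m\Lambda$, and Lemma~\ref{lem-slow} applies again.
\end{proof}

\begin{remark}
An MHE step with horizon four takes $O(mn)$ arithmetic operations, as does a GD step on a single sample. For $m=2$, the input dimension of the synthetic experiment in \cite{yang}, the four-sweep halves every squared error in $n$ steps. Under Gaussian weights, GD as in Theorem~\ref{th-fb} needs at least $n^{5-o(1)}$ steps for some initial errors, whatever data it is given.
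\end{remark}

\section{Conclusion}\label{sec-con}
We determined how the best local convergence speed of MHE-based training of two-layer ReLU networks depends on the horizon. With four designed inputs per window, an epoch of $n\lceil m/2\rceil$ steps halves the squared error for all pairwise nonparallel weights. With three or fewer, the number of steps grows superlinearly in the width, both in the worst case and for Gaussian weights, and the exponents are sharp for every fixed input dimension.

The dependence on $m$ in Theorem~\ref{th-worst} and the factors $n^{o(1)}$ in Theorem~\ref{th-rand} remain to be determined. It is also open whether deeper networks admit an optimal-rate design whose horizon depends only on their depth.

\end{document}
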